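# Birth-death samplers for strongly identifiable mixtures — the optimal relaxation time at bounded birth rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephens (2000) gives a balance condition under which a birth-death process on the components of a mixture has the posterior as its stationary distribution. The condition leaves the birth distribution free, and says nothing about speed of convergence. We find the order of the best relaxation time among all its solutions with birth rate at most one. We assume that the $n$ observations come from a fixed mixture of at least two components, in a smooth and strongly identifiable family with a compact convex $d$-dimensional parameter space. The weights have a uniform prior and the number of components an untruncated Poisson prior. Every such process then has relaxation time at least of order $n$, and an explicit birth distribution attains this order in every dimension. Births which depend on the current state only through the number of components need at least order $n^{(d+6)/4}$, however they use the data. Births from the prior need at least order $n^{(d+3)/2}$. The bounds hold in probability, without logarithmic factors. They cover normal and $t$ location mixtures and Poisson mixtures, but not normal mixtures with component-specific variances.

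**Keywords:** Birth-death process, Birth distribution, MCMC, Mixture model, Poincaré inequality, Spectral gap, Strong identifiability

## 1 Introduction

When the number $k$ of components in a mixture is unknown, a Markov chain Monte Carlo (MCMC) sampler has to move between parameter spaces of different dimensions. Richardson and Green (1997) do this with reversible jumps. Stephens (2000), building on Preston (1976) and Ripley (1977), lets components be born and die in continuous time. His main theorem shows how to choose death rates which balance a given birth mechanism, so that the posterior is stationary.

That theorem supplies a large family of valid samplers but no means of ranking them. Stephens draws births from the prior, and in his Section 5.2 he considers how one might do better. He suggests births which depend on the data but not on the current state, and also mentions state-dependent births. This paper is concerned with how fast a member of the family can be when the sample size $n$ is large.

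Later work has extended the construction and established qualitative convergence. Cappé *et al.* (2003) allow more general continuous time moves, and obtain birth-death samplers as limits of reversible jump samplers. Roberts and Rosenthal (2006) study Harris recurrence of trans-dimensional chains. The closest result to ours is that of Qin (2023), who proves geometric ergodicity when there are finitely many models, with an application to normal mixtures. His quantitative bounds are in terms of within-model and between-model spectral gaps, and he notes that sharp rates remain open for most practical algorithms. Sasli *et al.* (2026) compare birth proposals through their acceptance ratios.

More is known about the dependence on $n$ when $k$ is fixed. Mou *et al.* (2019) obtain polynomial mixing for a tempered symmetric two-component posterior. Kumar *et al.* (2026) sample high-dimensional normal mixture posteriors in polynomial time by localising around a preliminary estimate. Ascolani *et al.* (2025) derive scaling limits for allocation samplers under an uninformative likelihood. We know of no published result which identifies the optimal order in $n$ over birth distributions.

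We solve this problem for processes with bounded birth rate, in the well-specified and strongly identifiable setting of Section 2. The answer, given in Section 3 (Theorem 3.1), is that the optimal relaxation time has order $n$. The exponent depends neither on the dimension nor on the true number of components, provided there are at least two. It is attained by letting half of the attempted births be small perturbations of existing components, and it cannot be attained by births which see the state only through $k$. Section 4 checks the assumptions for some standard families, and Section 5 discusses the scope of the result.

Several ingredients are borrowed. Births near existing points have been used for spatial point processes (Ortner *et al.*, 2007). We use the gradient function of Lindsay (1983), and a gradual version of the moment-matching combine move of Richardson and Green (1997). Regarding weighted components as points of a cone, and finding directions of improvement from local moments, is close in spirit to Chizat (2022). The upper bound combines path arguments (Diaconis and Stroock, 1991) with a local Poincaré inequality and a drift towards the set where it holds, as in Bakry *et al.* (2008).

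## 2 The mixture model

### 2.1 Notation and prior

Let $f(x;\phi)$ be the component density, where $\phi$ ranges over a compact convex set $\Phi\subset R^d$ with non-empty interior. As in the theorem of Stephens (2000), hyperparameters and any parameter common to all components are held fixed. For a probability measure $G$ on $\Phi$ we write $G(u)=\int u\,dG$ and

$$p_G(x)=\int f(x;\phi)\,G(d\phi). \tag{1}$$

A state $y=\{(\pi_1,\phi_1),\dots,(\pi_k,\phi_k)\}\in\Omega_k$ determines the measure $G=\sum_i\pi_i\delta_{\phi_i}$, and we treat functions of $G$ as functions of $y$.

Under the prior $P$ the number of components has distribution

$$p(k)\propto \lambda^k/k!\qquad(k=1,2,\dots), \tag{2}$$

with $\lambda>0$ fixed. Given $k$, the weights are uniform on the simplex. The $\phi_i$ are independent of the weights and of each other, with a Lebesgue density $\tilde p$ bounded away from zero and infinity on $\Phi$. We write $L(y)=\prod_{j=1}^n p_G(x_j)$ for the likelihood and $\mu$ for the posterior.

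### 2.2 Assumptions

The observations $x_1,\dots,x_n$ are independent with density $p_0=p_{G_0}$, where

$$G_0=\sum_{l=1}^{k_0}\alpha_l\delta_{\theta_l},\qquad k_0\ge2.$$

The $\alpha_l$ are positive and the $\theta_l$ are distinct interior points of $\Phi$.

The letters $c$ and $C$ denote positive constants which may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when also $B\lesssim A$. For a function $u$ on $\Phi$, let $\|u\|_r$ be the largest supremum norm of a partial derivative of order $0,\dots,r$. For a signed measure $\nu$ put $\|\nu\|=\sup\{\nu(u):\|u\|_2\le1\}$, and let

$$D=D(G)=\|G-G_0\|\le2.$$

We make two assumptions.

**(A1)** The function $f(x;\cdot)$ is positive and four times continuously differentiable near $\Phi$. Moreover $\|f(x;\cdot)\|_4\le B(x)\inf_{\phi\in\Phi}f(x;\phi)$, where $\int B^2p_0<\infty$.

**(A2)** $\int|p_G-p_0|\gtrsim D(G)$ for all probability measures $G$ on $\Phi$.

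Assumption (A2) is what we mean by strong identifiability. It is a version of the condition of Chen (1995), required to hold uniformly in the number of components. For related inequalities see Gassiat and van Handel (2014) and Manole and Ho (2022).

The distance $D$ has a concrete description. Let $V_l$ be the set of points of $\Phi$ nearest to $\theta_l$, with ties going to the smallest index. These *cells* are convex. With $\rho(\phi)=\min_l|\phi-\theta_l|$,

$$D(G)\asymp\sum_l\Big\{|G(V_l)-\alpha_l|+\Big|\int_{V_l}(\phi-\theta_l)\,dG\Big|\Big\}+\int\rho^2\,dG. \tag{3}$$

Taylor expansion on each cell bounds the left side by the right. For the converse, first test $G-G_0$ against $\prod_l|\phi-\theta_l|^2\asymp\rho^2$. Then test it against $1$ and the coordinates of $\phi-\theta_l$, each multiplied by a smooth cut-off which is supported in $V_l$ and equals one near $\theta_l$. Replacing the cut-off by the indicator of $V_l$ changes these test functions by $O(\rho^2)$.

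## 3 Constructing a birth-death process of optimal order

### 3.1 Birth-death processes and their relaxation times

A birth at $(\pi,\phi)$ multiplies the existing weights by $1-\pi$ and adds the new component, giving the state $y\cup(\pi,\phi)$. The death of component $j$ removes it and renormalises the other weights, giving $y\backslash j$.

Let $q(y;\pi,\phi)$ be the Lebesgue intensity of births on $(0,1)\times\Phi$, so that the total birth rate is $\beta(y)=\int q\,d\pi\,d\phi$. For our prior, the balance condition of Stephens (2000, Theorem 3.1) says that component $j$ of $y\in\Omega_k$, $k\geq2$, dies at rate

$$\delta_j(y)=\frac{L(y\backslash j)}{L(y)}\,\frac{q(y\backslash j;\pi_j,\phi_j)}{\lambda(k-1)(1-\pi_j)^{k-2}\,\tilde p(\phi_j)}. \tag{4}$$

There are no deaths when $k=1$.

Multiplying $q$ by a constant only rescales time, so a comparison needs a normalisation. We call the process *admissible* if (4) holds and $\beta(y)\le1$ for all $y$. The function $q$ may depend on the data, and even on $G_0$. An admissible process started with $k$ components makes on average at most $k+2t$ jumps by time $t$. In particular it does not explode, and by detailed balance it is reversible with respect to $\mu$.

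For bounded $g$ define

$$\mathcal E(g)=\sum_k\mathcal E_k(g),\qquad \mathcal E_k(g)=\int_{\Omega_k}\mu(dy)\int q(y;\pi,\phi)\,\{g(y\cup(\pi,\phi))-g(y)\}^2\,d\pi\,d\phi. \tag{5}$$

This is the Dirichlet form of the process $(Y_t)$. Indeed, in equilibrium the mean jump rate is finite, so the probability of two or more jumps in $[0,t]$ is $o(t)$. Hence $E\{g(Y_t)-g(Y_0)\}^2/2t\to\mathcal E(g)$.

The *relaxation time*, or reciprocal of the spectral gap, is

$$\tau=\sup\{\mathrm{Var}_\mu(g)/\mathcal E(g): g\text{ bounded},\ \mathrm{Var}_\mu(g)>0\}. \tag{6}$$

It is the smallest $\tau$ for which the transition semigroup contracts centred functions in $L^2(\mu)$ by the factor $e^{-t/\tau}$.

### 3.2 An algorithm with local births

We represent a component by the point $\pi_i(1,\phi_i)$ of the convex cone

$$\mathcal C=\{w(1,\phi):w>0,\ \phi\in\Phi\}\subset R^{d+1},$$

and put $a_i=(\pi_i+1/k)/2$. Note that $\sum_ia_i=1$.

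**Algorithm 3.1.** Let components die at the rates (4), with $q$ given by (7) below. At rate one, attempt a birth by one of the following two methods, chosen with equal probability.

*Immigration:* Draw $\pi$ uniformly on $(0,1)$ and $\phi$ from $\tilde p$, and make a birth at $(\pi,\phi)$.

*Local birth:*

1. Choose a parent $i$ with probability $a_i$.
2. Set $\zeta=\pi_i(1,\phi_i)+v$, where $v\in R^{d+1}$ has uniform direction and an independent exponential length with mean $n^{-1/2}$.
3. If $\zeta=w(1,\phi)\in\mathcal C$, make a birth at $(w/(1+w),\phi)$. Otherwise do nothing.

The displacement $v$ has density $\kappa_n(v)=\sqrt n\,e^{-\sqrt n|v|}/(s_d|v|^d)$, where $s_d$ is the area of the unit sphere in $R^{d+1}$, and we set $\kappa_n(0)=0$. Writing $w=\pi/(1-\pi)$, the birth intensity is therefore

$$q(y;\pi,\phi)=\frac{\tilde p(\phi)}2+\frac{w^d}{2(1-\pi)^2}\sum_{i=1}^ka_i\,\kappa_n\big(w(1,\phi)-\pi_i(1,\phi_i)\big). \tag{7}$$

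This process is admissible, and its births use the data only through $n$. Compared with births from the prior, it needs the same likelihood calculations at each jump and $O(k^2)$ further operations.

### 3.3 The optimal rate

**Theorem 3.1.** *Assume the model, prior and conditions of Section 2, and let $\eta>0$. There is a constant $C$ such that, for all sufficiently large $n$, the following hold simultaneously with probability at least $1-\eta$ over the data.*

*(a) Algorithm 3.1 has $\tau\le Cn$.*

*(b) Every admissible process has $\tau\ge n/C$.*

*(c) Every admissible process for which $q(y;\cdot)$ depends on $y$ only through $k$ has $\tau\ge n^{(d+6)/4}/C$.*

*(d) The process with births from the prior, $q(y;\pi,\phi)=k(1-\pi)^{k-1}\tilde p(\phi)$, has $\tau\ge n^{(d+3)/2}/C$.*

*The constant depends only on $\eta$, the family $f$, the prior and $G_0$.*

*Proof.* See Section 6. □

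**Remark 3.2.** By (a), the average of $g(Y_s)$ over a stationary run of Algorithm 3.1 of length $t$ has variance at most $2Cn\,\mathrm{Var}_\mu(g)/t$. Suppose instead that we start from a single component drawn from $\tilde p$. By (10) and (11) below, the initial density with respect to $\mu$ is at most $e^{Cn}$. The total variation distance from $\mu$ at time $t$ is then at most $\exp\{Cn-t/(Cn)\}$.

## 4 Examples

Suppose that (A1) holds and (A2) fails along a sequence $G_m$. The functionals $(G_m-G_0)/D(G_m)$ have norm one, so a subsequence has a weak-$*$ limit $\nu$, which is a Schwartz distribution supported in $\Phi$. The proof of (3) bounds $D$ by finitely many fixed test functions, so $\nu\neq0$. By Fatou's lemma, $\nu(f(x;\cdot))=0$ for almost every $x$. To verify (A2) it is enough to rule out such a $\nu$.

### 4.1 Example 1: Normal and $t$ location mixtures

Let $f(x;\phi)=f_0(x-\phi)$, where $f_0$ is a $d$-dimensional normal or $t$ density with a fixed non-singular scale matrix. Then (A1) holds with $B(x)=e^{C(1+|x|)}$ in the normal case, and with constant $B$ in the $t$ case.

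If $f_0*\nu=0$, then the Fourier transform of $\nu$ vanishes near the origin. It is an entire function, so $\nu=0$. Theorem 3.1 therefore applies. For bivariate data the orders in (a), (c) and (d) are $n$, $n^2$ and $n^{5/2}$.

### 4.2 Example 2: Poisson mixtures

Let $x$ consist of $d$ independent Poisson counts with mean vector $\phi\in\Phi\subset(0,\infty)^d$. Again $B(x)=e^{C(1+|x|)}$ gives (A1). If $\nu(f(x;\cdot))=0$ for every $x$, then $\exp(-\mathbf 1^T\phi)\,\nu$ annihilates all polynomials. It has compact support, so it vanishes, and Theorem 3.1 applies.

## 5 Discussion

### 5.1 Interpretation of the exponents

The following picture is heuristic, but it guides the proof. Suppose that one true component is represented by two components of comparable weight. A birth followed by a death can replace one of them, but only by a component within $n^{-1/2}$ of it in $\mathcal C$. The division of weight between the two then diffuses in steps of size $n^{-1/2}$, and about $n$ replacements are needed before one disappears.

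A local birth gives a replacement with probability of order one. A birth from the prior does so with probability of order $n^{-(d+1)/2}$. A birth tuned to the data can aim at the right region, but that region contains about $n^{1/2+d/4}$ distinguishable targets. This accounts for the exponent in (c), and explains why the state-independent births suggested by Stephens (2000) cannot reach the optimal order.

### 5.2 Truncation of the prior

It matters that (2) is not truncated. Suppose that $k\le k_{\max}$, with $k_{\max}\ge k_0$ fixed. Choose disjoint sets $A,A'\subset\Omega_{k_{\max}}$ of prior mass at least $n^{-C}$, on which all weights exceed a positive constant and $D\lesssim n^{-1/2}$. No birth is possible from $A$. By (3), any state from which a birth leads into $A$ has $D\ge c$. Applying (10) and (11) to the indicator of $A$ gives $\tau\ge e^{cn}$ for every admissible process.

### 5.3 Scope and open questions

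The lower bounds concern the spectral gap. The states responsible have small posterior probability, so the bounds do not exclude a faster approach to a fixed total variation accuracy. They also do not apply to unbounded birth rates, or to samplers which add split, combine or Gibbs moves. We have not proved matching upper bounds in (c) and (d).

Normal mixtures with component-specific variances violate (A2), because a spread of the means can be offset by a change in variance. The optimal order for that model remains open, as does the dependence of our constants on $d$ and $k_0$.

## 6 Appendix: Proof of Theorem 3.1

Throughout, $n$ is large. Constants never depend on $n$, $k$, the state, the test function or $q$. When components are labelled, $P$ and $\mu$ denote the exchangeable versions of the prior and posterior.

### 6.1 The likelihood

Define

$$\ell(G)=\sum_{j=1}^n\log\frac{p_G(x_j)}{p_0(x_j)},\qquad F_G(\phi)=\sum_{j=1}^n\Big\{\frac{f(x_j;\phi)}{p_G(x_j)}-1\Big\},\qquad S(G)=nD(G)+\sqrt n.$$

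Then $G(F_G)=0$, and $d\mu=Z^{-1}e^\ell\,dP$ for a normalising constant $Z$.

**Lemma 6.1.** *With probability at least $1-\eta$, for all probability measures $G$ and $G'$ on $\Phi$,*

$$\|F_G\|_3\lesssim S(G), \tag{8}$$

$$0\le\ell(G)+G'(F_G)-\ell(G')\lesssim n\|G'-G\|^2, \tag{9}$$

$$\ell(G)\le C-cnD(G)^2. \tag{10}$$

*Proof.* Write $B_j=B(x_j)\geq1$. By (A1), $\|f(x_j;\cdot)\|_4\le B_jp_G(x_j)$ for every $G$. Also $\sum B_j^2\lesssim n$ with probability tending to one.

The summands of $F_{G_0}$, and their derivatives up to order three, have mean zero. They are square-integrable and Lipschitz in $\phi$, with a square-integrable Lipschitz constant. Such a class, indexed by a bounded subset of $R^d$, is Donsker (van der Vaart, 1998, Example 19.7). Hence $\|F_{G_0}\|_3\lesssim\sqrt n$ with probability at least $1-\eta/2$.

Put $u_j=p_G(x_j)/p_0(x_j)-1$, so that $|u_j|\le B_jD$. Then $\|F_G-F_{G_0}\|_3\le\sum B_j|u_j|\lesssim nD$, which gives (8).

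Along the segment from $G$ to $G'$, the function $\ell$ has initial derivative $G'(F_G)$. Its second derivative lies between $-\|G'-G\|^2\sum B_j^2$ and $0$. This gives (9).

Since $1+u_j\le B_j$, we have

$$\ell(G)\le\sum_j u_j-\tfrac12\sum_j u_j^2/B_j^2,\qquad \sum_j u_j=(G-G_0)(F_{G_0})\lesssim\sqrt n\,D.$$

Now $n^{-1}\sum u_j^2/B_j^2$ is the integral against $(G-G_0)\otimes(G-G_0)$ of the kernel

$$\frac1n\sum_j\frac{f(x_j;\phi)f(x_j;\phi')}{B_j^2\,p_0(x_j)^2}.$$

The derivatives of the summands, of order at most two in each argument, are uniformly bounded and uniformly Lipschitz. Their averages therefore converge uniformly, almost surely. Thus $n^{-1}\sum u_j^2/B_j^2=E(u_1^2/B_1^2)+o(1)D^2$, uniformly in $G$. By Cauchy–Schwarz and (A2), $E(u_1^2/B_1^2)\ge(E|u_1|)^2/EB_1^2\gtrsim D^2$. So $\ell\le C\sqrt nD-cnD^2$, which implies (10). □

The rest of the proof is deterministic, on the event of Lemma 6.1. From (8)–(10) and $\ell(G_0)=0$ we obtain

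$$|\ell(G')-\ell(G)|\lesssim S(G)\|G'-G\|+n\|G'-G\|^2, \tag{11}$$

$$G_0(F_G)\ge cnD(G)^2-C. \tag{12}$$

### 6.2 Proof of parts (b), (c) and (d)

Let $t(y)$ be the ratio of the second largest to the largest weight among the components in $V_1$, with $t=0$ if there are fewer than two. Let $\psi$ equal $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$, and be linear in between.

Among $y$ and the states $y\backslash j$, let $y^\circ$ minimise $D$, with ties resolved in favour of the smallest $t$. Our test function is

$$g(y)=\psi(t(y^\circ)).$$

For $y\in\Omega_k$ put $\gamma=\alpha_1/(2k)$ and $z_j=\pi_j(1,\phi_j)$. Call $j$ *split* if both $j$ and some other component lie in $V_1$ and have weights exceeding $\gamma/8$. For a birth at $(\pi,\phi)$ put $w=\pi/(1-\pi)$ and $\zeta=w(1,\phi)$.

**Lemma 6.2.** *There is $c_0>0$ such that, if $y\in\Omega_k$ and $D=D(y)\le c_0/k$, then $g(y)=\psi(t(y))$ and*

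$$\{g(y\cup(\pi,\phi))-g(y)\}^2\lesssim k^2D^2\sum_jI\big(j\text{ split},\ |\zeta-z_j|\le CD\big). \tag{13}$$

*Proof.* Let $y'$ be either $y^\circ$ or $(y\cup(\pi,\phi))^\circ$. In both cases $y$ is a candidate in the minimisation, so $D(y')\le D$. The mixing measure of $y'$ satisfies

$$W'G'=G+w\delta_\phi-\pi_j\delta_{\phi_j},\qquad W'=1+w-\pi_j.$$

Here we read $w=0$ and $\zeta=0$ if no component is added, and $\pi_j=0$ and $z_j=0$ if none is removed.

As $k_0\ge2$, some cell gains no mass and some cell loses none. Evaluating the identity on these cells and using (3) gives $|W'-1|\lesssim D$. Hence $\|w\delta_\phi-\pi_j\delta_{\phi_j}\|\lesssim D$. Testing against $1$ and the coordinate functions gives $|\zeta-z_j|\lesssim D$.

For small $c_0$, the largest weight in $V_1$ is at least $\gamma$. If $\pi_j\le\gamma/8$, then $w\le\gamma/4$. In that case $\max(t,1/4)$, and hence $\psi(t)$, is the same at $y$ and $y'$. This covers $y'=y^\circ$, for which $\pi_j\lesssim D$, and proves the first assertion.

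If $\pi_j>\gamma/8$, then a component has been added, and

$$|w-\pi_j|\lesssim D,\qquad|\phi-\phi_j|\lesssim kD,\qquad\rho(\phi_j)^2\lesssim kD.$$

So $\phi$ and $\phi_j$ lie in the same cell when $c_0$ is small. If that cell is not $V_1$, then $t$ is unchanged. If it is $V_1$, one weight there changes by $O(D)$ before normalisation, so $t$ changes by $O(kD)$. If in addition $j$ is not split, then $\pi_j\ge\gamma$, $w\ge\gamma/2$, and $t\le1/4$ at both states. □

Put $\chi=k_0(d+1)-1+d/2$. Let $P_k$ be the prior conditional on $k$, and let

$$X_j(\varepsilon)=\{D\le\min(\varepsilon,c_0/k),\ j\text{ split}\}\subset\Omega_k.$$

**Lemma 6.3.** *If $c_0$ is small enough, then uniformly in $\varepsilon>0$ and $\zeta\in R^{d+1}$,*

$$P_k\big(X_j(\varepsilon),\ |z_j-\zeta|\le C\varepsilon\big)\lesssim k^C\varepsilon^{\chi+d/2+1}, \tag{14}$$

$$P_k(X_j(\varepsilon))\lesssim k^C\varepsilon^\chi. \tag{15}$$

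*Proof.* On $X_j(\varepsilon)$, each cell $V_l$ contains a component $i_l\ne j$ of weight at least $c/k$. Fix these labels, in at most $k^{k_0}$ ways, and fix the cells of the remaining components.

Given the weights and the other locations, the first-moment terms in (3) confine each $\phi_{i_l}$ to a ball of radius $O(k\varepsilon)$. The condition on $z_j$ does the same for $\phi_j$. Integrating out these locations gives a factor $O((k\varepsilon)^{d(k_0+1)})$.

The vector $(\pi_j,\,G(V_1)-\pi_j,\,G(V_2),\dots,G(V_{k_0}))$ is Dirichlet with positive integer parameters summing to $k$, so its density is at most $k^{k_0}$. It is confined to a set of volume $O(\varepsilon^{k_0})$. The probabilities of the remaining cell assignments sum to one. Since $d(k_0+1)+k_0=\chi+d/2+1$, this proves (14).

By (3), on $X_j(\varepsilon)$ the point $z_j$ is within $O(\sqrt\varepsilon)$ of the segment from $0$ to $(1,\theta_1)$. For $\varepsilon\le1$, this region is covered by $O(\varepsilon^{-1-d/2})$ balls of radius $\varepsilon$, and (15) follows. For $\varepsilon>1$ it is trivial. □

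We now bound $\mathcal E(g)$. By (10), the states with $kD>c_0$ contribute at most

$$CZ^{-1}\sum_kp(k)e^{-cn/k^2}\lesssim Z^{-1}e^{-cn^{1/3}}.$$

Divide the other states into shells indexed by $\varepsilon=2^rn^{-1/2}$. Take $D\le\varepsilon$ for $r=0$, and $\varepsilon/2<D\le\varepsilon$ for $r\ge1$. By (10) and (13), shell $r$ contributes at most

$$CZ^{-1}e^{-c4^r}\varepsilon^2\sum_kp(k)k^2\sum_j\int_{X_j(\varepsilon)}dP_k\int q\,I(|\zeta-z_j|\le C\varepsilon)\,d\pi\,d\phi.$$

The double integral is $O(k^C\varepsilon^{\chi+b})$, with $b$ as follows.

- In case (b), use $\beta\le1$ and (15) to get $b=0$.
- In case (c), integrate first over $y$ and use (14) to get $b=d/2+1$.
- In case (d), $q\lesssim k$. As $\pi_j\gtrsim1/k$, the indicator restricts $(\pi,\phi)$ to a set of volume $O(\varepsilon(k\varepsilon)^d)$. Then (15) gives $b=d+1$.

The prior (2) has all moments, so summing over $k$ and $r$ gives $\mathcal E(g)\lesssim Z^{-1}n^{-(\chi+b+2)/2}$.

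For the variance put $\varepsilon=n^{-1/2}$. The states with $k_0$ components, whose weights and locations are all within $\varepsilon$ of the true ones, have prior mass at least $c\varepsilon^{\chi-d/2}$.

Now replace the component in $V_1$ by two components, labelled $0$ and $1$, which satisfy

$$\tfrac12\le\pi_0/\pi_1\le1,\qquad|\pi_0+\pi_1-\alpha_1|\le\varepsilon,\qquad|\phi_0-\theta_1|\le\sqrt\varepsilon,$$

$$|\pi_0(\phi_0-\theta_1)+\pi_1(\phi_1-\theta_1)|\le\varepsilon.$$

These states have prior mass at least $c\varepsilon^\chi$. On both sets $D\lesssim\varepsilon$, so $\ell\ge-C$ by (11). By Lemma 6.2, $g=0$ on the first set and $g=1$ on the second. Hence $\mathrm{Var}_\mu(g)\gtrsim Z^{-1}n^{-\chi/2}$, and $\tau\gtrsim n^{1+b/2}$. This proves (b), (c) and (d). □

### 6.3 Small moves in the cone

From now on $q$ is given by (7), and $g$ is an arbitrary bounded function of the state.

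For $z\in\mathcal C^k$ write $z_i=w_i(1,\phi_i)$, $W=\sum w_i$ and $\pi_i=w_i/W$. Functions of $y$ then become symmetric, scale-invariant functions of $z$. Define

$$M(dz)=Z^{-1}e^{\ell(z)}p(k)(k-1)!\,W^{-k}\prod_i\tilde p(\phi_i)\,dw_i\,d\phi_i,\qquad dw_i\,d\phi_i=w_i^{-d}\,dz_i. \tag{16}$$

In the coordinates $(y,W)$ this measure is $\mu(dy)\,dW/W$. Integration against $\mu$ is thus the same as integration against $M$ over $1\le W\le e$. Any other fixed compact interval of positive values of $W$ changes the integral by a constant factor.

The function $w(1,\phi)\mapsto wu(\phi)$ on $\mathcal C$ has gradient $(u-\phi\cdot\nabla u,\nabla u)$. Since $\mathcal C$ is convex, it follows that

$$\|G_z-G_{z'}\|\lesssim\sum_i|z_i-z_i'| \tag{17}$$

whenever the total weights are bounded below. This remains true if some $z_i'$ is zero.

Fix a constant $K\ge1$. For $h\le n^{-1/2}$, $k\le1/h$, and a non-empty set $I\subset\{1,\dots,k\}$ with $|I|\le k_0$, put $a_I=\prod_{i\in I}a_i$ and

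$$U_{h,I}=\{z\in\mathcal C^k:\ 1/K\le W\le K,\ S(z)\le K/h,\ w_i\ge h\text{ for }i\in I\}.$$

**Lemma 6.4.** *There are functions $\Gamma_{h,I}\ge0$, vanishing outside $U_{h,I}$, with the following properties. If $z,z'\in U_{h,I}$ agree outside $I$, and $|z_i-z_i'|\le Kh$ for $i\in I$, then*

$$\{g(z)-g(z')\}^2\le\Gamma_{h,I}(z)+\Gamma_{h,I}(z'). \tag{18}$$

*Moreover, with a constant depending on $K$,*

$$\sum_I\int_{\mathcal C^k}a_I\,\Gamma_{h,I}\,dM\lesssim\frac{\mathcal E_k(g)}{h\sqrt n}. \tag{19}$$

*Proof.* For $z\in U_{h,I}$, let $\mathcal N(z)$ consist of the $\tilde z\in\mathcal C^k$ which agree with $z$ outside $I$ and satisfy $\tilde w_i\ge h$ and $|\tilde z_i-z_i|\le(K+1)h$ for $i\in I$.

Fix a ball $\mathcal K$ contained in both $\mathcal C$ and the unit ball. For $z,z'$ as in the statement, $\mathcal N(z)\cap\mathcal N(z')$ contains $\prod_{i\in I}(z_i+h\mathcal K)$. Averaging over this set shows that (18) holds with

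$$\Gamma_{h,I}(z)=2\,(h^{d+1}|\mathcal K|)^{-|I|}\int_{\mathcal N(z)}\{g(\tilde z)-g(z)\}^2\,d\tilde z_I.$$

On $\mathcal N(z)$ the weights $w_i$, the probabilities $a_i$ and the factor $W^{-k}$ vary by bounded factors, the last because $kh\le1$. By (11) and (17), $\ell$ varies by $O(1)$. So the Lebesgue density of $a_IM$ is comparable at all points of $\mathcal N(z)$.

Pass from $z$ to $\tilde z$ one coordinate at a time; all the intermediate points lie in $\mathcal N(z)$. Suppose a step from $u$ to $u'$ changes coordinate $i$. The enlarged configurations $(u,u_i')$ and $(u',u_i)$ represent the same state, so

$$\{g(u)-g(u')\}^2\le2\{g(u,u_i')-g(u)\}^2+2\{g(u',u_i)-g(u')\}^2.$$

Thus $\{g(\tilde z)-g(z)\}^2$ is at most a constant times a sum of $2|I|$ terms of the form $\{g(u,\zeta)-g(u)\}^2$. In each term, $u_j$ is one of $z_j,\tilde z_j$ for every $j\in I$, and $\zeta$ is the unused member of one pair $z_i,\tilde z_i$.

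Integrate such a term over $(z,\tilde z_I)$, replacing the density of $a_IM$ at $z$ by its value at $u$. Each of the other $|I|-1$ unused variables contributes a factor $O(h^{d+1})$. What remains of $\int a_I\Gamma_{h,I}\,dM$ is a sum of terms bounded by

$$C\int_{W\asymp1}a_I(u)\,M(du)\;h^{-d-1}\int_{\zeta\in\mathcal C,\ |\zeta-u_i|\le(K+1)h}\{g(u,\zeta)-g(u)\}^2\,d\zeta.$$

In these coordinates, a local birth with parent $i$ adds the point $u_i+Wv$. Its density is at least $c\sqrt n\,h^{-d}$ on the range of the inner integral. Let $H_i(y)$ be the expected squared change of $g$ in an attempted local birth with parent $i$. The last display is then at most $C(h\sqrt n)^{-1}\int_{\Omega_k}a_IH_i\,d\mu$.

Finally $\sum_{I\ni i}a_I\le k_0a_i$, and $\int_{\Omega_k}\sum_ia_iH_i\,d\mu\le2\mathcal E_k(g)$. This proves (19). □

Longer paths will be built from *transfers*. For an ordered pair $i\ne j$ and $0\le s<w_i$, let $T_s$ subtract $s(1,\phi_i)$ from $z_i$ and add it to $z_j$. This preserves $W$ and $\phi_i$, and moves $\phi_j$ along the segment towards $\phi_i$, to

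$$\phi_j'=\phi_j+\frac{s}{w_j+s}(\phi_i-\phi_j).$$

Put $\Delta_{ij}=|\phi_i-\phi_j|^2$ and $R_u(\phi,\phi')=u(\phi)-u(\phi')-\nabla u(\phi')\cdot(\phi-\phi')$. A transfer preserves the integrals of affine functions, so

$$W(G_{T_sz}-G_z)(u)=-sR_u(\phi_i,\phi_j)+(w_j+s)R_u(\phi_j',\phi_j). \tag{20}$$

The last term is $O\big(\|u\|_2\,s^2\Delta_{ij}/(w_j+s)\big)$. In particular, for $W\ge1$,

$$\|G_{T_sz}-G_z\|\lesssim s\Delta_{ij}. \tag{21}$$

For fixed $s$, the map $T_s$ is injective and preserves $dw_i\,d\phi_i\,dz_j$. If $s\le w_j$, it changes $\tilde p(\phi_j)w_j^{-d}$ by a bounded factor. So let $A$ be a set on which $s<w_i$, $s\le w_j$ and $\ell(T_sz)\ge\ell(z)+\ell_*$, for some real $\ell_*$. Then for every $\Psi\ge0$,

$$\int_A\Psi(T_sz)\,M(dz)\le Ce^{-\ell_*}\int_{T_sA}\Psi\,dM, \tag{22}$$

where $C$ depends only on $d$ and $\tilde p$.

Lastly, suppose that $z,T_hz,\dots,T_{Nh}z$ all lie in $U_{h,\{i,j\}}$, and that $K\ge\sup_\Phi|(1,\phi)|$. Then (18) and Cauchy–Schwarz give

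$$\{g(z)-g(T_{Nh}z)\}^2\le2N\sum_{m=0}^N\Gamma_{h,\{i,j\}}(T_{mh}z). \tag{23}$$

### 6.4 Directions in which the likelihood increases

**Lemma 6.5.** *There are positive constants $c_1$, $r_0$, $\varepsilon_0\le1$ and $\Lambda_0$ with the following property. Let a state have $D\le\varepsilon_0$ and $nD^2\ge\Lambda_0$, and put $\sigma=nD$ and $F=F_G$. Then, for each $l$, the ball of radius $2r_0$ about $\theta_l$ lies in $V_l$, and the components within $r_0$ of $\theta_l$ have total weight at least $\alpha_l/2$. Moreover, at least one of the following holds.*

*(i) For some $l$ and some signed coordinate vector $v\in R^{d+1}$,*

$$v\cdot\big(F(\phi)-\phi\cdot\nabla F(\phi),\,\nabla F(\phi)\big)\ge c_1\sigma\quad\text{whenever }|\phi-\theta_l|\le2r_0.$$

*(ii) Call $(i,j)$ improving if $\phi_i$ and $\phi_j$ lie in the same cell and $-R_F(\phi_i,\phi_j)\ge c_1\sigma\Delta_{ij}$. Then*

$$\sum_{(i,j)\ \mathrm{improving}}\pi_i\pi_j\Delta_{ij}\ge c_1D.$$

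*Proof.* We choose $\Lambda_0$ large, then $r_0$ small, and then $\varepsilon_0$ small. By (3), the components with $\rho>r_0$ have total weight $O(D/r_0^2)$, which gives the assertion about weights.

By (8) and (12), $\|F\|_3\lesssim\sigma$ and $(G-G_0)(F)\le-c\sigma D$. Also

$$(G-G_0)(F)=\sum_l\Big\{(G(V_l)-\alpha_l)F(\theta_l)+\nabla F(\theta_l)\cdot\int_{V_l}(\phi-\theta_l)\,dG+\int_{V_l}R_F(\phi,\theta_l)\,dG\Big\}.$$

By (3) there is therefore a constant $c_2>0$, independent of $r_0$ and $\varepsilon_0$, such that for some $l$ either

$$|F(\theta_l)|+|\nabla F(\theta_l)|\ge c_2\sigma\qquad\text{or}\qquad\int_{V_l}R_F(\phi,\theta_l)\,dG\le-2c_2\sigma D.$$

In the first case, the vector $(F-\phi\cdot\nabla F,\nabla F)$ has length at least $c\sigma$ at $\theta_l$, and Lipschitz constant $O(\sigma)$. This gives (i) for small $r_0$.

In the second case, write $\xi_i=\phi_i-\theta_l$ for the components in $V_l$. Call such a component *near* if $|\xi_i|\le r_0$, and *far* otherwise. One of these two groups contributes at most $-c_2\sigma D$ to the integral.

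Suppose it is the far group. We have $|R_F(\phi_i,\phi_j)-R_F(\phi_i,\theta_l)|\lesssim\sigma|\xi_j|$ and $\sum_{\phi_j\in V_l}\pi_j|\xi_j|\lesssim\sqrt D$. Hence

$$\sum_{i\ \mathrm{far},\ \phi_j\in V_l}\pi_i\pi_jR_F(\phi_i,\phi_j)\le-G(V_l)\,c_2\sigma D+C\sigma D^{3/2}/r_0^2\le-c\sigma D.$$

Suppose it is the near group, and put $Q(\xi)=\frac12\xi^T\nabla^2F(\theta_l)\,\xi$. For near components,

$$R_F(\phi_i,\theta_l)=Q(\xi_i)+O(\sigma r_0|\xi_i|^2),\qquad R_F(\phi_i,\phi_j)=Q(\xi_i-\xi_j)+O(\sigma r_0\Delta_{ij}).$$

Let $m\ge\alpha_l/2$ be their total weight, and let $\bar\xi=\sum_{\mathrm{near}}\pi_i\xi_i$, which is $O(D/r_0)$ by (3). We have the identity

$$\sum_{i,j\ \mathrm{near}}\pi_i\pi_jQ(\xi_i-\xi_j)=2m\sum_{i\ \mathrm{near}}\pi_iQ(\xi_i)-2Q(\bar\xi).$$

It follows that

$$\sum_{i,j\ \mathrm{near}}\pi_i\pi_jR_F(\phi_i,\phi_j)\le-2mc_2\sigma D+C\sigma r_0D+C\sigma D^2/r_0^2\le-c\sigma D.$$

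In either event we have a set of pairs in one cell over which $-\sum\pi_i\pi_jR_F(\phi_i,\phi_j)\ge c\sigma D$. By (3),

$$\sum_{i,j\text{ in the same cell}}\pi_i\pi_j\Delta_{ij}\lesssim D. \tag{24}$$

The pairs which are not improving therefore contribute at most $Cc_1\sigma D$. Since $|R_F(\phi_i,\phi_j)|\lesssim\sigma\Delta_{ij}$ for all pairs, (ii) follows for small $c_1$. □

### 6.5 Proof of part (a)

For a large constant $\Lambda\geq\max(\Lambda_0,1)$, partition the state space into

$$A_0=\{nD^2\le\Lambda k,\ k\le k_0\},\qquad A_1=\{nD^2\le\Lambda k,\ k>k_0\},$$

$$A_2=\{nD^2>\Lambda k,\ D>\varepsilon_0\},$$

and two further sets. Among the states with $nD^2>\Lambda k$ and $D\le\varepsilon_0$, let $A_3$ contain those satisfying Lemma 6.5(i). Let $A_4$ contain the rest, which satisfy (ii). We regard all five as sets of points $z$ with $1\le W\le e$.

Subtract a constant from $g$ so that $\int_{A_0}g\,d\mu=0$. We shall show that

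$$\int_{A_r}g^2\,d\mu\le Cn\,\mathcal E(g)+\frac1{10}\int g^2\,d\mu\qquad(r=0,\dots,4). \tag{25}$$

Summing gives $\mathrm{Var}_\mu(g)\le\int g^2\,d\mu\lesssim n\,\mathcal E(g)$, which is (a).

The constants of Lemma 6.5 are already fixed. We next choose a large constant $J$, used for $A_3$ and $A_4$, then $\Lambda$, and then $K$. Finally we take $n$ large.

**The set $A_0$.** By (3), each cell contains exactly one component, whose weight and location are within $O(n^{-1/2})$ of the true ones. Label the components by their cells, and take $h=n^{-1/2}$ and $I=\{1,\dots,k_0\}$.

Then (18) applies to any two such points with the same $W$. Average it over two independent states drawn from $\mu$ conditioned on $A_0$, and then over $W$. Since $a_I\gtrsim1$, (19) gives $\int_{A_0}g^2\,d\mu\lesssim\mathcal E(g)$.

**The set $A_1$.** Here we remove a component, and constants may depend on $\Lambda$. Fix $k>k_0$ and put $h=(nk)^{-1/2}$. Then $S\lesssim1/h$ and $\sum_i\pi_i\rho(\phi_i)^2\lesssim kh$.

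For a large enough $C$, fewer than $k/(k_0+1)$ components violate one of the conditions $\pi_i\le C/k$ and $\pi_i\rho(\phi_i)^2\le Ch$. So some cell contains more than $k/(k_0+1)\ge1$ components which satisfy both. It follows that at least $ck^2$ ordered pairs $i\ne j$ satisfy

$$w_i\le w_j,\qquad w_i\le K_1/k,\qquad w_i\Delta_{ij}\le K_1h,$$

where $K_1\ge2$ is a constant. Let $A_{ij}$ be the part of $A_1\cap\mathcal C^k$ on which these three conditions hold. Then

$$\int_{A_1\cap\Omega_k}g^2\,d\mu\lesssim k^{-2}\sum_{i\ne j}\int_{A_{ij}}g^2\,dM. \tag{26}$$

For $z\in A_{ij}$, let $N\ge0$ be the least integer with $w_i-Nh\le K_1h$. Then $N\le N_*:=K_1\sqrt{n/k}$. If $N\ge1$, then $k<n$, so $kh<1$, and also $w_i-Nh\ge h$.

Put $u=T_{Nh}z$, and obtain $u^-$ from $u$ by deleting component $i$. By (17) and (21), the mixing measure moves by $O(h)$ during the transfers and the deletion. So $S\lesssim1/h$ throughout, and $\ell$ changes by $O(1)$ by (11). In (26) we use

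$$g(z)^2\le3\{g(z)-g(u)\}^2+3\{g(u)-g(u^-)\}^2+3g(u^-)^2.$$

The first term vanishes if $N=0$. Otherwise apply (23), and then (22) for each $m\le N_*$. Since $k^{-2}\le4a_ia_j$, (19) bounds its contribution to (26) by

$$CN_*^2(h\sqrt n)^{-1}\mathcal E_k(g)\lesssim nk^{-1/2}\mathcal E_k(g).$$

For the other two terms, write $u_i=w(1,\phi)$. By (2) and (16),

$$M(du)\lesssim M(du^-)\,dw\,d\phi$$

at the points in question. Indeed, the ratio of the combinatorial factors is $\lambda(k-1)/k$, the likelihood ratio is bounded, and $W(u)^{-k}\le W(u^-)^{-(k-1)}$. Also $W(u^-)\in[1/2,e]$.

The state $u$ arises from $u^-$ by an immigration with $\pi=w/(W(u^-)+w)$, and $d\pi\asymp dw$. Applying (22) separately for each value of $N$, the second term contributes at most

$$C(N_*+1)\,\mathcal E_{k-1}(g)\lesssim\sqrt n\,\mathcal E_{k-1}(g).$$

For the third term, again apply (22) for each $N$. The original weight of component $i$ is $s=w+Nh$, and different values of $N$ correspond to disjoint intervals of $s$. The transfer moves $\phi_j$ towards $\phi$, so $s|\phi-\phi_j'|^2\le K_1h$, where $\phi_j'$ is determined by $u^-$. For fixed $u^-$, the total $dw\,d\phi$ measure, summed over $N$, is therefore at most

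$$C\int_0^e\min\{1,(h/s)^{d/2}\}\,ds\lesssim\sqrt h\le n^{-1/4}.$$

The third term thus contributes at most $Cn^{-1/4}\int_{\Omega_{k-1}}g^2\,d\mu$. Summing over $k$ proves (25) for $A_1$.

**The set $A_2$.** Here $k\le4n/\Lambda$. By (12), $F_G(\theta_l)\ge cn$ for some $l$. By (8), $F_G\ge cn/2$ on a ball of fixed radius about this point.

By (9), a birth at $(\pi,\phi)$ increases $\ell$ by at least $\pi F_G(\phi)-Cn\pi^2$. Take $\phi$ in this ball and $\pi\in[\pi_*,2\pi_*]$, for a small constant $\pi_*\le1/4$. This gives a set $\mathcal B(y)$ of births which has immigration rate at least $c$, and on which $\ell$ increases by at least $c_3n$. The constant $c_3$ does not depend on $\Lambda$.

For labelled states $y^+=y\cup(\pi,\phi)$ we have

$$\mu(dy^+)=\frac{\lambda k}{k+1}(1-\pi)^{k-1}e^{\ell(y^+)-\ell(y)}\,\mu(dy)\,\tilde p(\phi)\,d\pi\,d\phi.$$

Averaging $g(y)^2\le2\{g(y^+)-g(y)\}^2+2g(y^+)^2$ over $\mathcal B(y)$ therefore gives

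$$\int_{A_2}g^2\,d\mu\lesssim\mathcal E(g)+2^{4n/\Lambda}e^{-c_3n}\int g^2\,d\mu.$$

This proves (25) for $A_2$ when $\Lambda$ is large.

**A scale for $A_3$ and $A_4$.** To each state in these sets assign the number $h\in\{2^{-r}n^{-1/2}:r=0,1,\dots\}$ for which $1/2<h\sigma\le1$, where $\sigma=nD$. Then

$$kh\le D/\Lambda,\qquad nh^2\le1/\Lambda,\qquad1/D\le2nh. \tag{27}$$

Both moves below change $G$ by $O(Jh)$ in norm. If $\Lambda$ is large compared with $J$, then (27) has two consequences. First, the quadratic error in (9) is at most one. Second, $D$ changes by at most a factor of two, so the endpoint of a move determines $h$ up to a bounded number of choices.

In the rest of the proof, constants which may depend on $J$, $\Lambda$ or $K$ are written $C'$. All other constants are independent of them.

**The set $A_3$.** Take $l$ and $v$ from Lemma 6.5(i). Call $i$ *usable* if $|\phi_i-\theta_l|\le r_0$ and $\pi_i\ge\alpha_l/(4k)$. The usable components have total weight at least $\alpha_l/4$, so $\sum_{i\ \mathrm{usable}}a_i\gtrsim1$. Let $A_{h,v,i}$ be the part of $A_3$ with scale $h$, chosen direction $v$, and $i$ usable. Then

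$$\int_{A_3}g^2\,d\mu\lesssim\sum_{h,v,i}\int_{A_{h,v,i}}a_i\,g^2\,dM.$$

On $A_{h,v,i}$, let $T$ add $Jhv$ to $z_i$. By (27), both $Jh/w_i$ and $Jhk$ are $O(J/\Lambda)$. For large $\Lambda$, the component thus stays within $2r_0$ of $\theta_l$ along the segment, and its weight stays above $h$. Also $a_i$, $w_i$ and $W^k$ change by at most a factor of two.

Since $G(F)=0$, Lemma 6.5(i) gives $G_{Tz}(F)\ge c\sigma Jh$. By (9), $\ell(Tz)\ge\ell(z)+cJ-1$. As $T$ is a translation, it follows that for $\Psi\ge0$,

$$\int_{A_{h,v,i}}a_i(z)\,\Psi(Tz)\,M(dz)\le Ce^{-cJ}\int_{TA_{h,v,i}}a_i\Psi\,dM.$$

Now use $g(z)^2\le2\{g(z)-g(Tz)\}^2+2g(Tz)^2$. Apply (18) and (19) with $I=\{i\}$ to the first term. Since $h\ge1/(2n)$, it contributes at most

$$C'\sum_h(h\sqrt n)^{-1}\mathcal E(g)\le C'\sqrt n\,\mathcal E(g).$$

Each endpoint arises from boundedly many pairs $(h,v)$, and $\sum_ia_i=1$. So the second term contributes at most $Ce^{-cJ}\int g^2\,d\mu$. This proves (25) for $A_3$ when $J$ is large.

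**The set $A_4$.** Put $b_{ij}=\pi_i\pi_j\Delta_{ij}/D$. Call an improving pair *usable* if

$$\Delta_{ij}\ge c_1D/4\qquad\text{and}\qquad\min(\pi_i,\pi_j)\,\Delta_{ij}\ge\sqrt\Lambda\,h.$$

The pairs failing the first condition contribute at most $c_1/4$ to $\sum b_{ij}$. By (27), those failing the second contribute at most

$$\frac{\sqrt\Lambda\,h}{D}\sum_{i,j}\max(\pi_i,\pi_j)\le\frac{2\sqrt\Lambda\,kh}{D}\le\frac2{\sqrt\Lambda}.$$

So Lemma 6.5(ii) gives $\sum_{\mathrm{usable}}b_{ij}\ge c_1/2$ for large $\Lambda$.

Take $J\ge(\mathrm{diam}\,\Phi)^2$. For a usable pair, let $N\ge1$ be the power of two with $J\le N\Delta_{ij}<2J$. Then $N\le C'/D\le C'nh$. Let $A_{h,N,i,j}$ be the part of $A_4$ on which $(i,j)$ is usable, with these values of $h$ and $N$. Then

$$\int_{A_4}g^2\,d\mu\lesssim\sum_{h,N,i,j}\int_{A_{h,N,i,j}}b_{ij}\,g^2\,dM. \tag{28}$$

For $0\le s\le Nh$ we have $s/\min(w_i,w_j)\le2J/\sqrt\Lambda$ and $s\Delta_{ij}\le2Jh$. For large $\Lambda$, the transfer $T_s$ therefore changes each of $\pi_i$, $\pi_j$, $\Delta_{ij}$ and $D$ by at most a factor of two. Both weights stay above $h$, so $T_sz\in U_{h,\{i,j\}}$.

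The pair is improving, so (20) gives $G_{T_sz}(F)\ge c\sigma s\Delta_{ij}$. By (9),

$$\ell(T_sz)\ge\ell(z)-1,\qquad\ell(T_{Nh}z)\ge\ell(z)+cJ-1.$$

In (28) use $g(z)^2\le2\{g(z)-g(T_{Nh}z)\}^2+2g(T_{Nh}z)^2$. By (27),

$$b_{ij}(z)\le C'\,\frac{nh}{N}\,(a_ia_j)(T_{mh}z)\qquad(0\le m\le N).$$

For fixed $h$ and $N$, inequalities (23), (22) and (19) then bound the contribution of the first term by

$$C'N^2\,\frac{nh}N\,\frac{\mathcal E(g)}{h\sqrt n}=C'N\sqrt n\,\mathcal E(g).$$

Summing over the powers of two $N\le C'nh$ gives $C'n^{3/2}h\,\mathcal E(g)$. Summing this over the dyadic scales $h\le n^{-1/2}$ gives $C'n\,\mathcal E(g)$.

For the second term, $b_{ij}(z)\lesssim b_{ij}(T_{Nh}z)$. By (22) its contribution is at most

$$Ce^{-cJ}\sum_{h,N,i,j}\int_{T_{Nh}A_{h,N,i,j}}b_{ij}\,g^2\,dM.$$

Given the endpoint and the pair $(i,j)$, the values of $D$ and $\Delta_{ij}$ there determine $h$ and $N$ up to an absolutely bounded number of choices. The cells are convex, so $i$ and $j$ still lie in the same cell. By (24), the last display is at most $Ce^{-cJ}\int g^2\,d\mu$.

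Taking $J$ large proves (25) for $A_4$, and completes the proof of Theorem 3.1. □
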